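# Unknown Drift Costs $K^{4/7}$ in Linear Kernel MDPs with Adversarial Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $K$ episodes of a linear kernel Markov decision process (MDP). The transition parameters follow a fixed path of total variation $\Delta$, and an adaptive adversary chooses rewards that are revealed after each episode. We determine the cost of not knowing $\Delta$. Against any benchmark that changes policy $S$ times, a policy optimization algorithm that knows neither $\Delta$ nor $S$ has dynamic regret
$$K^{4/7}+\Delta^{1/3}K^{2/3}+\sqrt{KS},$$
up to a polynomial in the dimension, the horizon and logarithms. The exponent $4/7$ cannot be lowered, even with three states and two actions, although it drops to $1/2$ when $\Delta$ is known. Moreover, any algorithm with regret of order $\sqrt K$ under fixed transitions must pay an additive $K^{3/4}$ under drift, and this too is tight.

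## 1 Introduction

A reinforcement learning agent may face two kinds of change at once. Its objective can be set by an opponent, while the system it controls drifts on its own. Zhong et al. (2021) studied this combination in linear kernel MDPs. Their algorithm PROPO is tuned with the variation budgets. For unknown budgets they use bandit-over-bandit tuning, which brings in the exponent $3/4$, and they state a bound only for the value-based version.

When the rewards drift along a fixed path too, the reduction of Wei and Luo (2021) adapts to the budget at only logarithmic cost. Zhong et al. point out that it does not cover adversarial rewards. This could be a mere limitation of technique: the rewards are fully observed, and the hidden part of the environment never reacts to the agent. We therefore ask:

> *Can fully observed rewards make it harder to adapt to drifting transitions, and by exactly how much?*

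Three difficulties arise. (i) The adversary can interrupt a measurement by making it expensive, and can time the interruption according to the data. (ii) With general features, the rewards also determine which directions are cheap to measure. (iii) Each cheap measurement may be too weak to be conclusive, so evidence must be pooled over many interrupted measurements.

| | Adversarial rewards | Drifting transitions | Budgets unknown | Dynamic regret |
|---|---|---|---|---|
| Wei and Luo (2021) | no | yes | yes | $\sqrt K+\Delta^{1/3}K^{2/3}$ |
| Li et al. (2024) | yes | no | yes | $\sqrt{K(1+S)}$ |
| PROPO | yes | yes | no | $\sqrt K+\Delta^{1/4}K^{3/4}+S^{1/3}K^{2/3}$ |
| B-SW-LSVI-UCB | no | yes | yes | $\Delta^{1/3}K^{3/4}$ |
| **This paper** | yes | yes | yes | $K^{4/7}+\Delta^{1/3}K^{2/3}+\sqrt{KS}$ |

*Table 1. Dimension and horizon factors are omitted. Rows 3 and 4 are from Zhong et al. (2021), and row 4 assumes orthonormal features. In rows 1 and 4, $\Delta$ includes the variation of the rewards.*

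### 1.1 Our Contributions

- We prove that regret $R$ under fixed transitions forces regret $\Omega(K/\sqrt R)$ under a drift of only $R^{1/4}$ (Theorem 3.1). This rules out every additive term $K^a$ with $a<4/7$.
- We attain $K^{4/7}$ for general linear kernel MDPs, with no orthonormality assumption (Theorem 4.1).
- The main tool is a test that estimates the squared error of a model from adaptively interrupted measurements (Lemma 5.4).

### 1.2 Related Work

Variation budgets go back to Besbes et al. (2014), and bandit-over-bandit tuning to Cheung et al. (2019). Wang et al. (2026) study weighted estimators for drifting bandits and MDPs. For linear bandits with a fixed parameter path and adaptive decision sets, Hu et al. (2026) obtain the rate $\Delta^{1/3}K^{2/3}$ with known $\Delta$, and fall back on bandit-over-bandit otherwise.

The closest impossibility results are those of Marinov and Zimmert (2021) and Qian and Wei (2026) for switching bandits. We borrow their idea of an adversary who responds to exploration. Their adversaries change the *unobserved* losses, whereas ours changes only what the agent observes. The way it conceals information is inspired by the insider of Kyle (1985).

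Our algorithm uses several known devices:

- per-state expert algorithms (Even-Dar et al., 2009);
- value-targeted regression (Ayoub et al., 2020), with rare updates (Abbasi-Yadkori et al., 2011);
- barycentric spanners (Awerbuch and Kleinberg, 2008) and inverse-gap sampling (Abe and Long, 1999);
- randomly timed checks (Auer et al., 2019).

The test draws on quadratic goodness-of-fit statistics (Ingster and Suslina, 2003), defensive forecasting (Vovk et al., 2005) and chaining.

### 1.3 Notation

The norm $\|\cdot\|$ is Euclidean or spectral. For a failure probability $\zeta$, let $\iota=\log(3dHK|\mathcal A|/\zeta)$, and put $D=dH$. We write $x\lesssim y$ if $x\le\kappa y$ for a universal polynomial $\kappa$ in $d,H,\iota$. The symbols $\beta,\kappa_0,\dots,\kappa_5$ denote such polynomials. Each is at least one and is chosen large enough given the earlier ones.

## 2 Preliminaries

### 2.1 Non-stationary MDPs

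There are $K$ episodes of horizon $H$, each starting at the same state $s_1$. The spaces $\mathcal S$ and $\mathcal A$ are finite, but no bound depends on $|\mathcal S|$. The transition parameters $\xi^1,\dots,\xi^K$ are fixed in advance.

In episode $k$, an adversary chooses rewards $r^k_h:\mathcal S\times\mathcal A\to[0,1]$. It may randomize, and may use the parameter path and everything that happened in earlier episodes. Simultaneously, the agent draws a Markov policy $\tilde\pi^k$. The agent then observes its trajectory and all of $r^k$.

Let $J(\pi;r,\xi)$ be the expected return of $\pi$. For any benchmark sequence $\pi^{*,k}$, define
$$\text{D-Regret}=\sum_{k=1}^K\big[J(\pi^{*,k};r^k,\xi^k)-J(\tilde\pi^k;r^k,\xi^k)\big],\qquad S=\#\{k:\pi^{*,k+1}\ne\pi^{*,k}\}.$$
For deterministic benchmarks, such as the usual optimal policies, the path length $P_T$ of Zhong et al. satisfies $2S\le P_T\le 2HS$.

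### 2.2 Model Assumptions

**Assumption 2.1.** For known features $\phi,\psi$ with values in $\mathbb R^d$,
$$r_h^k(s,a)=\phi(s,a)^\top\theta_h^k,\qquad P_h^k(s'\mid s,a)=\psi(s,a,s')^\top\xi_h^k.$$
Here $\|\phi\|\le1$, and each of $\|\theta_h^k\|$, $\|\xi_h^k\|$ and $\sum_{s'}\|\psi(s,a,s')\|$ is at most $\sqrt d$.

Let $\Xi\subset\mathbb R^D$ be the compact set of tuples $\xi=(\xi_1,\dots,\xi_H)$ that obey the norm bound and define probability kernels. Put
$$|\xi|=\sum_h\|\xi_h\|,\qquad \Delta=\sum_{k<K}|\xi^{k+1}-\xi^k|.$$

Every nonempty compact subset of $\mathbb R^m$ has a *spanner*: $m$ of its points, possibly repeated, whose combinations with coefficients in $[-1,1]$ cover the set (Awerbuch and Kleinberg, 2008). For $V:\mathcal S\to[0,1]$, let $\psi_V(s,a)=\sum_{s'}\psi(s,a,s')V(s')$. For each $(s,a)$, fix functions $V_1,\dots,V_d$ that give a spanner of $\{\psi_V(s,a)\}_V$.

A trajectory then defines a block-diagonal matrix $X\in\mathbb R^{D\times D}$ and a response $Y\in[0,1]^D$. Block $h$ has rows $\psi_{V_i}(s_h,a_h)^\top$ and responses $V_i(s_{h+1})$, using the functions fixed for $(s_h,a_h)$. Note that $\|X\|\le d$. A step-by-step coupling of the trajectory laws gives
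$$\mathrm{TV}(\mathbb P_{\pi,\xi},\mathbb P_{\pi,\xi'})\le\sqrt D\;\mathbb E_{\pi,\xi}\|X(\xi-\xi')\|\lesssim|\xi-\xi'|.\tag{1}$$

## 3 Minimax Lower Bound

**Theorem 3.1.** There are features with $d=H=|\mathcal A|=2$ and $|\mathcal S|=3$ for which the following holds. Let $1\le R\le K^{2/3}/128$. Suppose an algorithm has expected regret at most $R$ whenever $\Delta=S=0$. Then, on some instance with $\Delta\le R^{1/4}$ whose deterministic optimal policies have $S\le4R^{3/4}$,
$$\mathbb E[\text{D-Regret}]\ge\frac{K}{5120\sqrt R}.$$
This remains true if the rewards are announced before each episode.

*Proof sketch.* One action has a hidden bias $\pm\epsilon$, redrawn in each block of episodes. When the agent has gathered a little evidence about the sign, the adversary either makes the action expensive or leaves it cheap. It randomizes so that, conditionally on the action staying cheap, the evidence cancels exactly. Cheap observations then look almost unbiased, and the agent cannot afford enough expensive ones. Appendix A gives the proof.

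**Corollary 3.2.** If $a<4/7$, no algorithm has expected regret at most $K^{o(1)}(K^a+\Delta^{1/3}K^{2/3}+\sqrt{KS})$ on all instances.

*Proof.* Take $R=K^{a'}$ with $\max\{a,0\}<a'<4/7$. The exponent $1-a'/2$ exceeds each of $a$, $2/3+a'/12$ and $1/2+3a'/8$. ∎

## 4 Algorithm and Theory

### 4.1 Policy Optimization with Probes and Audits

The algorithm has one input $R\in[\sqrt K,K]$ and runs in stages. Each stage has a parameter $\gamma$, initially the largest power of two not exceeding $K/R$. When an *alarm* occurs and $\gamma>1$, the algorithm halves $\gamma$ and starts afresh. We describe one stage.

Some episodes are spent on audits. The others are called *rounds* and are numbered $t=1,2,\dots$, with rewards $r^t$ and parameters $\xi^t$. The letters $W,A,B$ always denote powers of two that are at least one. A *window* of length $W$ is a set of rounds $\{iW+1,\dots,(i+1)W\}$. Let $Z\lesssim1$ bound the numbers of streams and audit pairs defined below.

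The agent holds a model $\hat\xi^t\in\Xi$, which stays fixed during intervals called *pieces*. Write $J_t(\pi)=J(\pi;r^t,\xi^t)$ and $\hat J_t(\pi)=J(\pi;r^t,\hat\xi^t)$.

**Policy Improvement Step.** At every $(h,s)$, run the expert algorithm of Lemma D.1. Its outputs form the *main policy* $\pi^t$. After every round, feed it the $Q$-function of $\pi^t$ in the MDP $(r^t,\hat\xi^t)$.

Define $\mathrm{gap}_t(\pi)=\hat J_t(\pi^t)-\hat J_t(\pi)$. Within a piece, the state distributions of $\pi$ under the model are fixed. The performance difference lemma therefore gives, for every $\pi$ and every interval $I$ inside a piece,
$$\sum_{t\in I}\mathrm{gap}_t(\pi)\ge-\kappa_0\sqrt{|I|}.\tag{2}$$

**Probing Step.** A *query* is a triple $q=(\pi,h,V)$ with $V:\mathcal S\to[0,1]$. Its feature $x(q)\in\mathbb R^D$ equals $\mathbb E_{\pi,\hat\xi^t}\psi_V(s_h,a_h)$ in block $h$ and zero elsewhere.

For each pair $(W,A)$ with $W\le\gamma^2$ and $\sqrt W\le A\le2HW$, maintain $D$ *streams*. Within a window of length $W$, the *running gap* of $\pi$ is the sum of its gaps since the window began. Call $\pi$ *admissible* if its running gap has always stayed in $[-A,A]$. The window is divided into *segments* as follows.

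1. At the start of a segment, compute a spanner of the features of all queries with admissible policies. Give one of its queries to each stream.
2. When the running gap of one of these policies leaves $[-\kappa_1A,\kappa_1A]$, start a new segment.
3. If the piece ends, or if no policy is admissible when a segment is due to start, the streams idle until the next window.

In each round, the agent selects each active stream with probability
$$p=\frac{W}{\gamma AZ},\qquad\text{which satisfies}\quad\frac1\gamma\lesssim p\le\frac1Z,$$
and plays the policy of its query. With the remaining probability it plays $\pi^t$.

A *channel* is a stream together with one coordinate of the statistic
$$\big(V(s_{h+1}),\ \psi_V(s_h,a_h)/\sqrt d\big)\in[-1,1]^{d+1}.$$
Let $\mu_i(\xi)$ be the mean of that coordinate under $\xi$, for the query of the stream's $i$-th segment. If the stream is selected in round $t$, let $y_t$ be the observed coordinate minus $\mu_i(\hat\xi^t)$. Otherwise let $y_t=0$. Then $|y_t|\le2$, and given the past,
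$$\mathbb E y_t=p\delta_t,\qquad\mathbb E y_t^2\le4p,\qquad\text{where }\delta_t=\mu_i(\xi^t)-\mu_i(\hat\xi^t).$$
In idle rounds we set $\delta_t=0$.

**Model Estimation Step.** A *sample* is either an interval of rounds, or the rounds of an interval in which one given stream was selected. For a set $I$ of episodes, define the excess loss
$$\mathcal L_I(\xi)=\sum_{t\in I}\|Y_t-X_t\xi\|^2-\min_{\xi'\in\Xi}\sum_{t\in I}\|Y_t-X_t\xi'\|^2.$$
The first model is arbitrary. A piece ends after round $t$ if some sample $I$ inside it has $\mathcal L_I(\hat\xi^t)>100\beta$. The next model satisfies $\mathcal L_I\le4\beta$ on all samples $I\subseteq[t',t]$, for the smallest $t'\le t+1$ for which such a model exists.

**Auditing Step (short windows).** An *audit pair* is a pair $(W,B)$ with $B\le\gamma$ and $B\le W\le\min\{B^2,K/\gamma\}$. When a window $I$ of length $W$ ends, audit it for $(W,B)$ with probability $\alpha=B^2/(\gamma WZ)\le1/Z$. These choices are made mutually exclusive, so at most one audit follows a round.

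The audit takes the next $n=W^2/B^2\le W$ episodes and uses the known reward $\bar r=W^{-1}\sum_{t\in I}r^t$. In each episode it plays the policy of a pair $(\pi,\xi)$ that maximizes $J(\pi;\bar r,\xi)$, subject to excess loss at most $4\beta$ on this audit's earlier episodes. It reports
$$W\cdot(\text{its average observed $\bar r$-return})-\sum_{t\in I}\hat J_t(\pi^t).$$
A report above $2\kappa_2B$ is a *flag*.

**Testing Step (long windows).** Tests run only if $\gamma\le K^{3/7}$. There is one for each channel and each $B$ such that
$$B\le\min\{\gamma,A\},\qquad K/\gamma<W\le B^2,\qquad\tau:=\gamma^2B^2/K\le W.\tag{3}$$
These conditions imply $\tau\ge\gamma$ and $p\tau\gtrsim1$. Put $\bar M=\kappa_3\sqrt{p\tau}\ge2$.

At the start of each segment, the test chooses signs $\varsigma_0,\dots,\varsigma_{\log_2W}$. Indexing the rounds of the segment by $j=1,2,\dots$, it computes
$$M_0=0,\qquad M_j=\Big(1-\frac1\tau\Big)M_{j-1}+y_j,\qquad\vartheta_j=\frac jW\cdot\frac{M_{j-1}}{\tau}+\frac{16\bar M}{W}\,\varsigma_{\lceil\log_2j\rceil}.$$
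If $|M_j|>\bar M$, the test *abandons* the segment and does not count its rounds after $j$. The test statistic is
$$U=p^{-1}\sum_t\vartheta_ty_t,$$
summed over all rounds counted so far in the stage.

The signs serve to cancel the bias caused by interruptions. For a segment with $\nu$ counted rounds, let $n_l=\#\{j\le\nu:\lceil\log_2j\rceil=l\}$ and define
$$\chi=\frac{\nu M_\nu-\sum_{j<\nu}M_j}{\bar M},\qquad z_l=\frac{16n_l-\varsigma_l\,\chi\,\mathbf 1\{l=\lfloor\log_2\nu\rfloor\}}{24\cdot2^l}.\tag{4}$$
Since $|M_j|\le2\bar M$, we have $|\chi|\le4\nu$. For $l=\lfloor\log_2\nu\rfloor$ this is at most $8\cdot2^l\le16n_l$. Hence every $z_l$ lies in $[0,1]$.

For each $l$, the test chooses $\varsigma_l$ by a separate copy of the rule in Lemma D.3, with one step per segment and with $z_l$ as the revealed number. The sequences in that lemma are
$$f_i=\mathbf 1\{i\in\mathcal I\}\big(\mu_i(\xi)-\mu_i(\xi')\big),$$
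where $\mathcal I$ ranges over the intervals of $[K]$ and $\xi,\xi'$ range over a minimal $K^{-5}$-net of $\Xi$.

**Alarms.** An alarm occurs as soon as one of the following holds.

- **(A1)** The number $L$ of pieces, or the number of segments abandoned by some test, exceeds $\kappa_4K/\gamma^2$.
- **(A2)** Some audit pair has more than $\kappa_4K/(\gamma W)$ flags.
- **(A3)** Some test has $U>\kappa_5K/(\gamma B)$.

### 4.2 Regret Analysis

**Theorem 4.1.** Under Assumption 2.1, with probability at least $1-\zeta$, the following bounds hold for all benchmark sequences simultaneously.

(i) If $R\ge K^{4/7}$ or $\Delta\le R^3/K^2$, then
$$\text{D-Regret}\lesssim R+\Delta^{1/3}K^{2/3}+\sqrt{KS}.$$

(ii) In all cases,
$$\text{D-Regret}\lesssim R+K/\sqrt R+\Delta^{1/3}K^{2/3}+\sqrt{KS}.$$

Section 5 outlines the proof, and Appendix C completes it.

**Optimality of the Bounds.** There are three natural choices of $R$.

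- The choice $R=K^{4/7}$ needs no knowledge of the environment, and its additive term is optimal by Corollary 3.2.
- The choice $R=\sqrt K$ gives regret $\sqrt{K(1+S)}$ under fixed transitions and an additive $K^{3/4}$ in general. By Theorem 3.1, the first guarantee forces the second exponent.
- If $\Delta$ is known, taking $R$ of order $\sqrt K+\Delta^{1/3}K^{2/3}$ lowers the additive term to $\sqrt K$.

We use $\Delta^{1/3}K^{2/3}+\sqrt{KS}$ as the reference rate because its terms are the standard rates for drift and for tracking. We do not claim that their sum is minimax for each separate pair $(\Delta,S)$.

**Computational Complexity.** The result is statistical. The algorithm optimizes over policies and enumerates a net of $\Xi$, so we do not claim polynomial running time.

## 5 Proof Sketch of Theorem 4.1

Fix a stage and condition on its past. The statements below hold together, throughout the stage, with probability at least $1-\zeta/K$. The lemmas are proved in Appendix B. Define the *deficit* of a completed window by
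$$\mathrm{Def}(I)=\max_\pi\sum_{t\in I}\big[J_t(\pi)-\hat J_t(\pi^t)\big].$$
The aim is to show that few windows have a large deficit.

### 5.1 Model Prediction Error

**Lemma 5.1.** We have $L\lesssim1+K^{1/3}\Delta^{2/3}$ and
$$\sum_t|\hat J_t(\tilde\pi^t)-J_t(\tilde\pi^t)|\lesssim\sqrt K+\Delta^{1/3}K^{2/3}.$$
Moreover, every channel satisfies $p\sum_t\delta_t^2\lesssim L+(pK)^{1/3}\Delta^{2/3}$.

**Lemma 5.2.** (a) We have $\sum_t\mathrm{gap}_t(\tilde\pi^t)\lesssim K/\gamma$.

(b) Let $B\le\gamma$ and $B\le W\le B^2$. Suppose a completed window of length $W$ lies in one piece and has deficit above $\kappa_2B$. Then some channel with this $W$ and with $A\ge B$ has a segment in the window on which
$$p\sum_j\frac jW\,\delta_j^2\gtrsim\frac B\gamma.$$

### 5.2 Detection

Call a window *rough* for $(W,B)$ if the variation of $\xi$, from the window's first episode until $W$ episodes after its last, exceeds $B/W$.

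**Lemma 5.3.** Audits occupy $\lesssim K/\gamma$ episodes. Every completed audit of a window that is not rough reports its deficit to within $\kappa_2B$.

For a test, let $E=p\sum(j/W)\delta_j^2$, summed over its counted rounds, and let $E_*=K/(\gamma B)$.

**Lemma 5.4.** Every test with $\Delta\le K/B^3$ satisfies $|U-E|\lesssim E_*+\sqrt{E_*E}$.

Audits are affordable for $W\le K/\gamma$, and the analysis of the test needs $\gamma^3\le K\sqrt W$. These two ranges cover all $W$ precisely when $\gamma\le K^{3/7}$. This is the source of the exponent $4/7$.

**Proposition 5.5.** (a) If $\Delta\le K/\gamma^3$, no alarm occurs.

(b) Let $B\le\gamma$ and $\Delta\le K/B^3$. Suppose that $\gamma\le K^{3/7}$, or $B^2\le K/\gamma$, or $\Delta\le K/\gamma^3$. Then the regret of the stage is $\lesssim K/B+BS$.

## 6 Conclusion

An adversary who controls only observed rewards can conceal drift in transitions that it cannot influence. In linear kernel MDPs, the resulting additive cost of an unknown budget has exponent exactly $4/7$. Three questions remain: the best dependence on $d$ and $H$, a polynomial-time algorithm, and a bound in terms of $P_T$ for randomized benchmarks that move in many small steps.

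## A Proof of Theorem 3.1

**The MDP.** The states are $s_1,+,-$, of which the last two are absorbing. The actions are $0$ and $1$. Set
$$\psi(s_1,a,\pm)=\tfrac12(1,\pm a),\qquad\psi(+,a,+)=\psi(-,a,-)=(1,0),$$
and let $\xi_1^k=(1,m_k)$ and $\xi_2^k=(1,0)$. Thus the second state, read as a sign, has mean $am_k$.

Set $\phi(s_1,0)=(1,0)$ and $\phi(+,\cdot)=(0,1)$, with $\theta_1^k=(c_k/2,0)$ and $\theta_2^k=(0,1)$. All other features are zero. The value of action $1$ exceeds that of action $0$ by $(m_k-c_k)/2$.

Let
$$\epsilon=\frac1{64\sqrt R},\qquad N=\lceil R^{3/4}\rceil,\qquad b=\lceil32R^{1/4}\rceil,\qquad\lambda=\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^b,\qquad\varrho=\frac{\lambda-1}{\lambda+1}.$$
By subadditivity of $\tanh$, we have $\varrho=\tanh(b\,\mathrm{artanh}\,\epsilon)\le b\epsilon\le33/64$.

**The adversaries.** Divide the episodes into $N$ blocks of length at most $2K/N$. Each block starts *open*, with $c_k=\epsilon/2$. Once it is *closed*, $c_k=1$ for the rest of the block.

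While a block is open, a counter $w$, initially zero, adds up the signs produced by action $1$. When $|w|=b$, an *inspection* either closes the block or leaves it open, and $w$ is reset to zero. We consider two environments.

- Under $\mathbb P_0$, $m_k=0$ throughout, and each inspection closes the block with probability $\varrho$.
- Under $\mathbb P_1$, each block has an independent uniform sign $\sigma$, drawn in advance, and $m_k=\sigma\epsilon$. An inspection closes the block with probability $1-1/\lambda$ if $\sigma=\operatorname{sign}(w)$, and never otherwise.

Under $\mathbb P_1$ we have $\Delta\le2\epsilon(N-1)\le R^{1/4}$. The optimal policy takes action $1$ exactly in the open episodes with $\sigma=+1$, so $S\le2N\le4R^{3/4}$. We let the agent see the result of each inspection immediately.

**The posterior.** Under $\mathbb P_1$, the posterior odds of $\sigma=+1$ in an open block equal $((1+\epsilon)/(1-\epsilon))^w$. Indeed, each observation updates the odds in this way. At an inspection the favored sign has odds $\lambda$, and staying open multiplies them by $1/\lambda$.

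It follows that the posterior mean of $\sigma$ in an open block is at most $\varrho$ in absolute value. Moreover, given the observable history, an inspection closes the block with probability $\frac{\lambda}{1+\lambda}(1-\frac1\lambda)=\varrho$, exactly as under $\mathbb P_0$.

**Indistinguishability.** Let $n_o$ and $n_c$ be the $\mathbb P_0$-expected numbers of plays of action $1$ in open and closed episodes. The hypothesis gives $\epsilon n_o/4+n_c/2\le R$.

In the chain rule for the observable history, only the outcomes of action $1$ contribute. Under $\mathbb P_1$, their conditional mean $m$ satisfies $|m|\le b\epsilon^2$ in open episodes and $|m|\le\epsilon$ in closed ones. Each contributes $-\frac12\log(1-m^2)\le m^2$. Therefore
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le b^2\epsilon^4n_o+\epsilon^2n_c\le4Rb^2\epsilon^3+2R\epsilon^2\le\frac{4\cdot33^2}{64^3}+\frac2{64^2}<\frac18.$$
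By Pinsker's inequality, the total variation distance is at most $1/4$.

**Regret.** Under $\mathbb P_0$, each open play of action $1$ raises $w^2$ by one in expectation, and each inspection lowers it by $b^2$. So the expected number of inspections is at most $n_o/b^2$. The expected number of closed blocks is then at most $\varrho n_o/b^2\le4R/b\le N/8$, which accounts for at most $K/4$ episodes. Also $n_o\le256R^{3/2}\le K/4$.

The number of open episodes with action $0$ thus has mean at least $K/2$ under $\mathbb P_0$, and hence at least $K/4$ under $\mathbb P_1$. In each such episode, $\sigma=+1$ has posterior probability at least $(1-\varrho)/2\ge1/5$, and in that case the agent loses $\epsilon/4$. The expected regret under $\mathbb P_1$ is therefore at least $\epsilon K/80$. Some fixed sequence of block signs attains this average. ∎

## B Proofs of Lemmas in Section 5

Each union bound below ranges over a family whose cardinality has logarithm $\lesssim1$. The sequence $\xi^t$, indexed by rounds, is predictable and has variation at most $\Delta$. We repeatedly use the following fact (Abbasi-Yadkori et al., 2011, Lemma 12):
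$$\Lambda'\succeq\Lambda\succ0\quad\Longrightarrow\quad\frac{\det\Lambda'}{\det\Lambda}\ge\frac{u^\top\Lambda'u}{u^\top\Lambda u}\quad\text{for all }u\ne0.\tag{5}$$

### B.1 Proof of Lemma 5.1

**Concentration.** Let $\mathcal G_I(\xi)=\sum_{t\in I}\|X_t(\xi-\xi^t)\|^2$. Block $h$ of $Y_t-X_t\xi^t$ is bounded, and is centered given the history up to $(s_h,a_h)$. Apply Lemma D.2 to the cross term in the expansion of the square, and take a union bound over a $K^{-5}$-net of $\Xi$. For all samples $I$ and all $\xi\in\Xi$, this gives
$$\Big|\sum_{t\in I}\big(\|Y_t-X_t\xi\|^2-\|Y_t-X_t\xi^t\|^2\big)-\mathcal G_I(\xi)\Big|\le\tfrac12\mathcal G_I(\xi)+\beta.$$
The same holds for initial intervals of audits. We take $\beta\ge4d^3H$, so that $\|\xi-\xi'\|^2$ and $\|X_t(\xi-\xi')\|^2$ never exceed $\beta$.

Call $I$ *calm*, with *anchor* $\bar\xi\in\Xi$, if $\mathcal G_I(\bar\xi)\le\beta$. For such $I$, the sum of loss differences above has its minimum in $[-\beta,2.5\beta]$. Hence, for all $\xi$,
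$$\mathcal L_I(\bar\xi)\le4\beta,\qquad\mathcal G_I(\xi)\le2\mathcal L_I(\xi)+7\beta,\qquad\mathcal L_I(\xi)\le\tfrac32\mathcal G_I(\xi)+2\beta.\tag{6}$$
Let $\Lambda_I=\mathrm{Id}+\sum_{t\in I}X_t^\top X_t$. By (6) and the triangle inequality,
$$\mathcal L_I(\xi)\le4\beta\quad\Longrightarrow\quad(\xi-\bar\xi)^\top\Lambda_I(\xi-\bar\xi)\le\beta+(\sqrt{15}+1)^2\beta\le25\beta.\tag{7}$$

**Partition.** Split a sample of $n$ rounds greedily into maximal runs, where a run of $m$ rounds may have variation at most $m^{-1/2}$. Each run is calm, with its first parameter as anchor.

A non-final run of length $m_i$, together with the step to the next run, has variation $\Delta_i>(2m_i)^{-1/2}$. Thus $(2m_i)^{1/3}\Delta_i^{2/3}>1$. By Hölder's inequality, there are at most $1+(2n)^{1/3}\Delta^{2/3}$ runs.

**Number of pieces.** Partition all the rounds in this way. Consider two consecutive model updates, after rounds $t_0<t_1$ of one calm interval $C$ with anchor $\bar\xi$. Let $\hat\xi$ be the model used between them, and put $u=\hat\xi-\bar\xi$.

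The second update is triggered by a sample $I\subseteq(t_0,t_1]$ of some type, namely all rounds or the rounds of one stream. Let $I_0$ be the rounds of that type in $C$ up to $t_0$. By (6), the anchor was a feasible choice at $t_0$ for $t'=\min C$. So $\mathcal L_{I_0}(\hat\xi)\le4\beta$, and (7) gives $u^\top\Lambda_{I_0}u\le25\beta$.

On the other hand, (6) gives $\mathcal G_I(\hat\xi)>65\beta$, so $\sum_{t\in I}\|X_tu\|^2>49\beta$. By (5), the determinant of the Gram matrix of that type at least doubles between $t_0$ and $t_1$. There are at most $Z+1$ types, and each log-determinant is $\lesssim1$. Each calm interval therefore contains $\lesssim1$ updates, which proves the bound on $L$.

**Errors.** Split any sample of $n$ rounds into calm runs, and refine the runs by the pieces. On each part, with its last round removed, the excess loss of the current model is at most $100\beta$. By (6), the part contributes at most $208\beta$ to $\sum_t\|X_t(\hat\xi^t-\xi^t)\|^2$. Over the whole sample, this sum is therefore $\lesssim L+n^{1/3}\Delta^{2/3}$. By Lemma D.2, so is the sum of its conditional means.

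For a stream we have $n\lesssim pK$, and (1) gives the bound for its channels. For all rounds together, (1) and the Cauchy–Schwarz inequality give the remaining bound. ∎

### B.2 Proof of Lemma 5.2

**Each window has $\lesssim1$ segments.** Fix $(W,A)$ and a window. All of its segments use the same model $\hat\xi$. Since rewards are linear, the running gap of $\pi$ at the end of segment $i$ is $a_i^\top v(\pi)$, where
$$v(\pi)=\big(1,(\mathbb E_{\pi,\hat\xi}\,\phi(s_h,a_h))_{h\le H}\big)\big/\sqrt{H+1},\qquad\|v(\pi)\|\le1,\qquad\|a_i\|\le2dH^2K.$$
Let $\Gamma_i=\mathrm{Id}+\sum_{j\le i}a_ja_j^\top$. If the running gap of a policy with vector $v$ ends segment $i$, then $(a_i^\top v)^2>\kappa_1^2A^2$. That policy was admissible when the segment began, so $v^\top\Gamma_{i-1}v\le iA^2$.

By (5), the determinant doubles at each such $i\le\kappa_1^2$. Since $\log\det\Gamma_i=O(D\iota)$, a large enough $\kappa_1$ leaves at most $\kappa_1^2$ segments.

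**Part (a).** Over one segment, the gaps of a stream's policy sum to at most $(\kappa_1+1)A+H$. The reward is chosen before the stream is selected. So each stream contributes $\lesssim pA\cdot K/W\le K/\gamma$ to the sum of conditional means. The martingale deviation is $\lesssim\sqrt K\le K/\gamma$.

**Part (b).** Let $\pi$ attain the deficit, and let $G$ be its total gap over the window. By (2), applied to prefixes and suffixes, its running gap stays in $[-\kappa_0B,G+\kappa_0B]$. It also stays in $[-HW,HW]$.

Let $A$ be the smallest power of two that is at least $\min\{G_++\kappa_0B,HW\}$. Then $B\le A\le2HW$, and $\pi$ is admissible for $(W,A)$ throughout the window. With $\kappa_2\ge2\kappa_0$,
$$\sum_{t\in I}\big[J_t(\pi)-\hat J_t(\pi)\big]=\mathrm{Def}(I)+G\ge\kappa_0B+G_+\ge A/2.\tag{8}$$

Let $V_{h+1}$ be the true value function of $\pi$ in round $t$. The simulation identity is
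$$J_t(\pi)-\hat J_t(\pi)=H\sum_hx(\pi,h,V_{h+1}/H)^\top(\xi^t-\hat\xi).$$
Each feature on the right is covered by the current spanner. Moreover, every query $q=(\pi',h,V)$ satisfies
$$x(q)^\top(\xi-\hat\xi)=(\mathbb E_{\pi',\xi}-\mathbb E_{\pi',\hat\xi})V(s_{h+1})-\xi_h^\top(\mathbb E_{\pi',\xi}-\mathbb E_{\pi',\hat\xi})\psi_V(s_h,a_h).$$
Thus $|J_t(\pi)-\hat J_t(\pi)|\lesssim\max|\delta_t|$, where the maximum is over the channels of $(W,A)$.

By (8) and the bound on the number of segments, some channel has a segment with $\sum_j|\delta_j|\gtrsim A$. The Cauchy–Schwarz inequality gives
$$\Big(\sum_j|\delta_j|\Big)^2\le W(1+\log W)\sum_j\frac jW\delta_j^2.$$
The claim follows because $pA^2/W=A/(\gamma Z)$. ∎

### B.3 Proof of Lemma 5.3

By Lemma D.2, an audit pair uses $\lesssim(\alpha K/W+1)n\lesssim K/\gamma$ episodes.

Suppose the audited window is not rough, and let $\bar\xi$ be the parameter of the first audit episode. Every parameter of the window and of the audit is within $B/W=n^{-1/2}$ of $\bar\xi$. All initial intervals of the audit are then calm with anchor $\bar\xi$, so $\bar\xi$ is always feasible by (6).

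Let $(\pi_k,\tilde\xi_k)$ be the pair chosen in audit episode $k$. Let $\Lambda_k$ be the regularized Gram matrix of the audit's earlier episodes. Optimism, (1) and (7) give
$$\max_\pi J(\pi;\bar r,\bar\xi)-J(\pi_k;\bar r,\xi^k)\lesssim\mathbb E\|X_k(\tilde\xi_k-\xi^k)\|\lesssim\mathbb E\|X_k\Lambda_k^{-1/2}\|+n^{-1/2},$$
with expectations conditional on the past. By (1), the negative part of the left side is $\lesssim n^{-1/2}$.

Since $\det\Lambda_{k+1}\ge(1+\|X_k\Lambda_k^{-1/2}\|^2)\det\Lambda_k$ and $\|X_k\|\le d$, we have $\sum_k\|X_k\Lambda_k^{-1/2}\|^2\lesssim1$. By Cauchy–Schwarz and Lemma D.2, the average observed return differs from $\max_\pi J(\pi;\bar r,\bar\xi)$ by $\lesssim n^{-1/2}$.

Finally, (1) gives $|\sum_{t\in I}J_t(\pi)-WJ(\pi;\bar r,\bar\xi)|\lesssim B$ for every $\pi$. As $Wn^{-1/2}=B$, the report has error $\lesssim B$. We choose $\kappa_2$ accordingly. ∎

### B.4 Proof of Lemma 5.4

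Since $W>K/\gamma$ and $\gamma\le K^{3/7}$,
$$\gamma^3\le K\sqrt W\le KB.\tag{9}$$
Treat an unfinished segment as if it ended now. This is legitimate because Lemma D.3 holds for every possible last revealed number.

On counted rounds, put $\omega_j=j/W$, $\varepsilon_j=y_j-p\delta_j$ and $g_j=\omega_jy_j-\vartheta_j$. Expanding the definitions gives
$$E-U=\sum\delta g-\sum\omega\delta\varepsilon-\frac1p\sum\vartheta\varepsilon.\tag{10}$$

**Martingale terms.** The second sum has bounded increments and predictable variance at most $4E$. It is therefore $\lesssim\sqrt E+1$ in absolute value.

Since $\tau\le W$, we have $|\vartheta|\le18\bar M/\tau$. The last term of (10) thus has increments $\lesssim(p\tau)^{-1/2}\lesssim1$ and predictable variance $\lesssim K/\tau=E_*^2$. As $E_*\ge1$, it is $\lesssim E_*$ in absolute value.

**Drift within segments.** The recursion for $M_j$ gives
$$g_j=\omega_j(M_j-M_{j-1})-16\bar M\varsigma_{\lceil\log_2j\rceil}/W.$$
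By summation by parts, every partial sum of $g$ within a segment is at most $20\bar M$ in absolute value. By (4), the total over segment $i$, which has $\nu_i$ counted rounds, is
$$G_i=-\frac{24\bar M}W\sum_l2^l\varsigma_{i,l}\,z_{i,l},\qquad\text{where }z_{i,l}=0\text{ unless }2^l\le2\nu_i.\tag{11}$$

In segment $i$, choose a counted round $t_i$ at which $|\delta_t|$ is smallest. Put $\bar\delta_i=\delta_{t_i}$ and $u_i=\nu_i/W\le1$. Then
$$\sum_iu_i^2\bar\delta_i^2\le\frac{2E}{pW},\qquad\sum_iu_i^2\le\frac KW.\tag{12}$$

The query and the model are fixed within a segment. So (1) and another summation by parts give
$$\Big|\sum\delta g-\sum_i\bar\delta_iG_i\Big|\lesssim\sqrt{p\tau}\,\Delta.$$
By (3), $p\tau\le W\gamma B/K\le\gamma B^3/K$. Hence $p\tau\Delta^2\le\gamma K/B^3\le E_*^2$, where the last step uses (9).

**Interruptions.** It remains to bound $\sum_i\bar\delta_iG_i$. Apply Lemma D.3 for each $l$ in (11), and use (1) to pass from the net to all of $\Xi$. For every interval $\mathcal I$ of segments and all $\xi,\xi'\in\Xi$, with $f_i=\mu_i(\xi)-\mu_i(\xi')$, we obtain
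$$\Big|\sum_{i\in\mathcal I}f_iG_i\Big|\lesssim\sqrt{p\tau}\,\Big[\Big(\sum_{i\in\mathcal I}u_i^2f_i^2\Big)^{1/2}+K^{-3}\Big].\tag{13}$$

For $0\le m\le m_1=\lceil3\log_2K\rceil$, approximate the sequence $\xi^{t_i}$ by a sequence $\xi_i^{[m]}$ that is reset to $\xi^{t_i}$ whenever their distance would exceed $2^{-m}/\sqrt W$. This sequence changes at most $2^m\Delta\sqrt W$ times. Up to an error $\lesssim K^{-3}$,
$$\bar\delta_i=\big[\mu_i(\xi_i^{[0]})-\mu_i(\hat\xi^{t_i})\big]+\sum_{m=1}^{m_1}\big[\mu_i(\xi_i^{[m]})-\mu_i(\xi_i^{[m-1]})\big].$$

Let $N=L+\Delta\sqrt W$, and number the brackets from $0$ to $m_1$. The pair of parameters in bracket $m$ is constant on each of $\lesssim\min\{2^mN,K\}$ intervals. In absolute value, bracket $0$ is $\lesssim|\bar\delta_i|+W^{-1/2}$, and bracket $m\ge1$ is $\lesssim2^{-m}W^{-1/2}$.

Apply (13) on each interval, followed by Cauchy–Schwarz and (12). The terms of order $K^{-3}$ contribute $\lesssim1$ in total, so
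$$\Big|\sum_i\bar\delta_iG_i\Big|\lesssim1+\sqrt{p\tau N}\,\Big(\sqrt{\frac E{pW}}+\sum_{m\ge0}2^{-m/2}\frac{\sqrt K}W\Big)\lesssim1+\sqrt{\frac{N\tau}W}\sqrt{E+\frac{pK}W}.$$
Here $pK/W\le K/(\gamma A)\le E_*$. Rule (A1) gives $L\lesssim K/\gamma^2\le E_*$. Together with (9), this yields
$$\frac{N\tau}W\le L+\frac{\Delta\tau}{\sqrt W}\le L+\frac{\gamma^2}{B\sqrt W}\lesssim E_*.$$
The interruption term is therefore $\lesssim E_*+\sqrt{E_*E}$. Substituting all the bounds into (10) finishes the proof. ∎

## C Proof of Main Results

### C.1 Proof of Proposition 5.5

We first record two counting facts.

**(F1)** *If $\Delta\le K/B^3$ and $W\le B^2$, at most $2K/B^2$ windows are rough for $(W,B)$.* Each increment of $\xi$ is charged to at most two windows of length $W$. The count is thus at most $2\Delta W/B$.

**(F2)** *If $\Delta\le K/\gamma^3$, $B\le\gamma$ and $B\le W\le B^2$, then $\lesssim K/B^2$ windows of length $W$ have deficit above $\kappa_2B$.* Indeed, Lemma 5.1 gives
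$$L\lesssim K/\gamma^2,\qquad p\sum_t\delta_t^2\lesssim K/\gamma^2\quad\text{for every channel}.\tag{14}$$
At most $L$ windows meet more than one piece. By Lemma 5.2(b), the others number $\lesssim(K/\gamma^2)(\gamma/B)\le K/B^2$.

Since the parameter path is fixed in advance, the deficit and the roughness of a window are determined before its audit coin is tossed.

**Part (a).** We check each alarm.

For (A1), the bound on $L$ is in (14). To bound abandonments, write
$$M_j=\sum_{j'\le j}(1-1/\tau)^{j-j'}(\varepsilon_{j'}+p\delta_{j'}).$$
Use Lemma D.2 with a union bound over the first and last rounds. For large enough $\kappa_3$, the noise part is at most $(\kappa_3-1)\sqrt{p\tau}$ in absolute value. By Cauchy–Schwarz, the other part is at most $\sqrt{p\tau}\,(p\sum\delta_{j'}^2)^{1/2}$. Each abandoned segment therefore has $p\sum\delta_j^2\ge1$, and (14) bounds their number.

For (A2), Lemma 5.3 shows that a flagged window is rough or has deficit above $\kappa_2B$. By (F1), (F2) and Lemma D.2, the number of flags is $\lesssim\alpha K/B^2+1\lesssim K/(\gamma W)$.

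Neither of these estimates depends on $\kappa_4$, so a large enough $\kappa_4$ excludes (A1) and (A2).

For (A3), (14) gives $E\lesssim E_*$, and Lemma 5.4 then gives $U\lesssim E_*$. A large enough $\kappa_5$ excludes this alarm.

**Part (b).** Call a completed window *bad* if its deficit exceeds $3\kappa_2B$. We claim that for each $W$ with $B<W\le B^2$, there are $\lesssim K/B^2$ bad windows of length $W$. If $\Delta\le K/\gamma^3$, this is (F2). Otherwise there are two cases.

*Short windows: $W\le K/\gamma$.* A bad window that is not rough is flagged whenever its audit is completed. At most one audit is left incomplete. Rule (A2) and Lemma D.2 bound the number of these windows by $\lesssim K/(\gamma W\alpha)\lesssim K/B^2$. The rough ones are covered by (F1).

*Long windows: $W>K/\gamma$.* Here $B^2>K/\gamma$, so the hypothesis gives $\gamma\le K^{3/7}$, and (9) holds. Consider any channel with this $W$ and with $A\ge B$, and let $\tau=\gamma^2B^2/K$.

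If $\tau\le W$, the channel has a test for $B$. Before the last round of the stage we have $U\le\kappa_5E_*$, and the last round adds at most $4$ to $E$. Lemma 5.4 then gives $E\lesssim E_*$.

If $\tau>W$, then $B^4>K^2W^2/\gamma^4\ge W\gamma^2$ by (9). Consequently
$$pK\Delta^2\le\frac{WK^3}{\gamma B^7}\le E_*^3.$$
Lemma 5.1 and (A1) now give $p\sum_t\delta_t^2\lesssim E_*$ directly.

By (A1), only $\lesssim K/\gamma^2$ windows meet more than one piece or contain an abandoned segment. By Lemma 5.2(b), every other bad window contributes $\gtrsim B/\gamma$ to one of the sums just bounded. These windows therefore number $\lesssim E_*\gamma/B=K/B^2$. This proves the claim.

Now cover the stage by windows of length $B^2$. Repeatedly halve any window of length greater than $B$ that is bad, contains a benchmark switch, or is cut short by the end of the stage. By the claim, this leaves $\lesssim K/B^2+S$ windows. Each has length at most $B$, or else has a constant benchmark and deficit at most $3\kappa_2B$. Hence, summing over rounds,
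$$\sum_t\big[J_t(\pi^{*,t})-\hat J_t(\pi^t)\big]\lesssim K/B+BS.$$

The rest of the regret in rounds equals
$$\sum_t\mathrm{gap}_t(\tilde\pi^t)+\sum_t\big[\hat J_t(\tilde\pi^t)-J_t(\tilde\pi^t)\big].$$
By Lemmas 5.1 and 5.2(a), this is $\lesssim K/\gamma+\sqrt K+\Delta^{1/3}K^{2/3}\lesssim K/B$. By Lemma 5.3, audit episodes add $\lesssim K/\gamma$. ∎

### C.2 Proof of Theorem 4.1

We may assume $\Delta\le K$, since otherwise the bounds are trivial. There are at most $1+\log_2K\le K$ stages, so Proposition 5.5 holds for all of them with probability at least $1-\zeta$.

For (i), let $B$ be the largest power of two not exceeding
$$\min\big\{K/R,\ (K/\Delta)^{1/3},\ \sqrt{K/S}\big\}.$$
A stage with $\gamma=B$ raises no alarm, so every stage has $\gamma\ge B$. If $R\ge K^{4/7}$, every stage has $\gamma\le K^{3/7}$. If $\Delta\le R^3/K^2$, every stage has $\Delta\le K/\gamma^3$. In either case, Proposition 5.5(b) bounds the regret of each stage by
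$$\lesssim K/B+BS\lesssim R+\Delta^{1/3}K^{2/3}+\sqrt{KS}.$$

For (ii), also include $\sqrt R$ in the minimum that defines $B$. Then $B^2\le R\le K/\gamma$ in every stage, so Proposition 5.5(b) applies again, with the extra term $K/\sqrt R$. Summing over the stages proves both bounds. ∎

## D Useful Lemmas

**Lemma D.1 (Jun et al., 2017).** For $K$ rounds of prediction with experts $\mathcal A$ and gains in $[0,1]$, there is a deterministic rule for choosing mixtures whose regret on every interval $I$, against every expert, is $O(\sqrt{|I|\log(2K|\mathcal A|)})$.

**Lemma D.2 (Freedman, 1975, with a union bound).** Consider $n$ martingale differences bounded by $c$, and let $\ell=\log(2n/\zeta')$. With probability at least $1-\zeta'$, their sum over every interval $I$ has absolute value $O(\sqrt{v_I\ell}+c\ell)$, where $v_I$ is the sum of the conditional variances. In particular, for adapted variables in $[0,c]$, the sum and the sum of conditional means are each at most twice the other plus $O(c\ell)$.

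**Lemma D.3 (Sign selection).** Let $\mathcal F$ be a finite index set. At each step $i\le K$, a player sees a number $f_i\in[-2,2]$ for every $f\in\mathcal F$ and chooses a sign $\varsigma_i$. An arbitrary $z_i\in[0,1]$ is then revealed. There is a rule such that, for all $f$ and all $n\le K$,
$$\Big|\sum_{i\le n}\varsigma_iz_if_i\Big|=O\big(s\log(2K|\mathcal F|)\big),\qquad\text{where }s=\Big(\sum_{i\le n:\,z_i>0}f_i^2\Big)^{1/2}+K^{-3}.$$

*Proof.* Let $[\cdot]$ denote clipping to $[-\frac12,\frac12]$. To each $f$ and each $\eta=\pm2^m$ with $1/(16K)\le|\eta|\le K^3$, assign the positive weight $\prod_i(1+\varsigma_iz_i[\eta f_i])$.

At step $i$, the total weight changes by $\varsigma_iz_i$ times a number that the player already knows. Choose $\varsigma_i$ so that this change is nonpositive. Every weight then stays at most the number $Q$ of pairs $(f,\eta)$.

Given $f$ and $n$, choose $|\eta|\in(\frac1{4s},\frac1{2s}]$. No term with $z_i>0$ is clipped. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$,
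$$\eta\sum_{i\le n}\varsigma_iz_if_i\le\log Q+\tfrac14.$$
Using both signs of $\eta$ proves the claim. ∎
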